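# Early Edits, Long Shadows: Understanding Warm-up Memory in Lifelong Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Normalization (LN) centers and whitens editing gradients with running statistics, which StableEdit initializes in a warm-up stage. We ask whether the editor ever forgets this warm-up. Existing theory says that it does, but assumes that the gradient distribution settles down by itself. We remove that assumption by analyzing the statistics and the weights together. For convex losses, **the weights track the running mean**, and the running mean follows an explicit differential equation in logarithmic time.

The outcome depends on the ridge-weighted mean of the keys. If it is zero, a warm-up of $r$ steps fades like $r/t$. If it is nonzero and the keys have full support, **every continuous vector field can be approximated**, even on an i.i.d. stream with softmax cross-entropy. The warm-up can then permanently select one of arbitrarily many outcomes, or the running mean can reverse its sign whenever the number of edits doubles. For squared loss we obtain the **exact forgetting exponent** at every step size and batch size. A pathwise inequality limits the speed of forgetting in arbitrary networks, and a rank-one projection removes the feedback.

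## 1 Introduction

Lifelong model editing writes a long sequence of facts into one set of weights. Several editors that survive long sequences, including UltraEdit (Gu et al., 2025) and RLEdit (Li et al., 2025), standardize each gradient with statistics of all earlier gradients. Ma et al. (2026) name this step Lifelong Normalization and interpret it as Bayesian tracking. Their analysis motivates StableEdit, which adds full whitening and a warm-up.

In their Theorem 3.5, the error inherited from $r$ warm-up steps has weight $r/t$ at global step $t$. They also argue that statistics from a mismatched warm-up get corrected by the target stream. Their convergence rates, however, assume that the true gradient moments have summable increments (their Assumption 3.4). Those moments depend on the weights, which depend on the statistics being estimated. A wrong estimate can therefore move the model until the estimate looks right. This suggests the following question.

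> **Q1.** *When the running statistics act on the model that generates them, does an LN editor ever forget its warm-up?*

We answer Q1 without a drift assumption or a Gaussian model. There are three contributions.

- **For arbitrary networks,** we bound the motion of the running mean along every run. With single edits and unit keys that share a constant feature, a stable editor keeps its warm-up mean forever, up to an error that vanishes as the warm-up grows (Section 3.1).
- **For convex losses,** we derive the closed-loop dynamics. Zero-mean keys guarantee forgetting, while any full-support key law with nonzero mean permits arbitrary dynamics (Sections 3.2 and 3.3).
- **For squared loss,** we show that the mismatch decays as $(r/t)^{1-\rho}$, with $\rho$ determined by the keys. The half-life can be exponential in the key dimension (Section 3.4).

## 2 Preliminaries

### 2.1 Lifelong Model Editing

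We edit a matrix $W\in\mathbb R^{d\times d_h}$. An edit $e$ has a key $h\in\mathbb R^{d_h}$ and a loss $\ell(u;e)$ in the module output $u=Wh$. Its value gradient is $g(u;e)=\nabla_u\ell(u;e)$.

Step $t$ receives $n$ edits. Their keys form $H_t\in\mathbb R^{d_h\times n}$, and their gradients at $W_{t-1}$ form $V_t\in\mathbb R^{d\times n}$. Unmarked norms and inner products are Euclidean or Frobenius.

### 2.2 Lifelong Normalization Strategy

Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, $J=\mathbf 1\mathbf 1^\top/n$ and $N_t=nt-d-1$. Put
$$D_t=V_t-m_{t-1}\mathbf 1^\top,\qquad U_t=V_t-m_t\mathbf 1^\top .$$
The recursion of Ma et al. (2026, Theorem 3.2) is
$$m_t=m_{t-1}+\frac{D_t\mathbf 1}{nt},\qquad \Psi_t=\Psi_{t-1}+D_t\Big(I-\frac Jt\Big)D_t^\top,\qquad \hat\Sigma_t=\frac{\Psi_t}{N_t}. \tag{1}$$
With $B_t=\hat\Sigma_t^{1/2}$, step size $\gamma>0$ and ridge $\lambda>0$, the update is
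$$\Delta_t=W_t-W_{t-1}=-\gamma B_t^{-1}U_t\Phi_t,\qquad \Phi_t=(H_t^\top H_t+\lambda I)^{-1}H_t^\top. \tag{2}$$
We omit numerical eigenvalue flooring. We also omit their factor $\|\tilde h\|^2$, which their ablation finds inessential.

Direct calculation gives $U_t=D_t(I-J/t)$ and
$$m_t-m_{t-1}=\frac{U_t\mathbf 1}{n(t-1)},\qquad U_tU_t^\top\preceq\Psi_t-\Psi_{t-1},\qquad \tfrac12D_tD_t^\top\preceq\Psi_t-\Psi_{t-1}\preceq D_tD_t^\top. \tag{3}$$

The warm-up ends at step $r$ in a given state with $\Psi_r\succ0$. We take $nr\ge2(d+1)$, so that $nt/2\le N_t\le nt$. The warm-up is **$K$-regular** if
$$\|W_r\|\le K,\qquad \|m_r\|\le K,\qquad K^{-1}I\preceq\hat\Sigma_r\preceq KI .$$
Its data may be unrelated to the target stream. Constants $c,C>0$ may depend on the stream, $K$, $n$, $\lambda$ and the dimensions, but never on $r$ or on time.

## 3 Analysis of Warm-up Memory

Section 3.1 gives an inequality valid on every run. Sections 3.2 and 3.3 identify the long-run dynamics and their range of behavior. Section 3.4 solves the squared-loss case.

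### 3.1 A Speed Limit for Arbitrary Networks

**Theorem 3.1 (Speed Limit).** *Run (1) and (2) with arbitrary matrices $V_t$ and $\Phi_t$. For $r\le s<T\le2s$ and $\beta\in\mathbb R^{d_h}$, let*
$$\varepsilon^2=\frac1{ns}\sum_{t=s+1}^T\|\mathbf 1-\Phi_t\beta\|^2,\qquad R=\max_{s\le t\le T}\|(W_t-W_s)\beta\|.$$
*Then*
$$\|m_T-m_s\|\le\sqrt2\,\varepsilon\,\|B_T\|_{\rm op}+\frac{4R\operatorname{tr}B_T}{\gamma ns}.$$

The theorem covers any loss, several edited layers, adversarial edits and the factor $\|\tilde h\|^2$. The quantity $\varepsilon$ is the residual from regressing the constant $1$ on the rows of the $\Phi_t$, so it can be measured from the keys.

**Corollary 3.2 (Stability Freezes the Mean).** *Let $n=1$, $\|h_t\|=1$ and $\beta_0^\top h_t=1$ for all $t>r$. Suppose that $\operatorname{tr}B_t\le K$ and $\|(W_t-W_r)\beta_0\|\le Kt^\theta$ for all $t\ge r$, where $0\le\theta<1$. Then $m_t$ converges, and*
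$$\sup_{t\ge r}\|m_t-m_r\|\le C(K,\lambda,\theta)\,\gamma^{-1}r^{\theta-1}.$$

The target stream may thus differ arbitrarily from the warm-up, yet it barely changes the running mean unless the model becomes unstable. Appendix A.1 has the proofs.

### 3.2 From Running Statistics to a Flow

Now let the target edits be i.i.d. Write $V(W)$ for the gradients of a fresh batch at $W$, and define
$$\mu(W)=\mathbb E\,g(Wh;e),\qquad \mathcal A(W)=\mathbb E[V(W)\Phi],\qquad a=\mathbb E[\Phi^\top\mathbf 1].$$
We call $a$ the **mean key**. For $n=1$,
$$a=\mathbb E\frac{h}{\|h\|^2+\lambda},\qquad \mathcal A=\nabla f,\qquad f(W)=\mathbb E\frac{\ell(Wh;e)}{\|h\|^2+\lambda}.$$

**Assumption 3.3 (Regular Stream).**

(a) $\|h\|\le K$, $\|g\|\le K$, and $g(\cdot\,;e)$ is $K$-Lipschitz.

(b) $\operatorname{Cov}[g(Wh;e)]\succeq K^{-1}I$ for all $W$.

(c) There are $\alpha>0$, a closed ball $\mathcal B\subset\mathbb R^d$ and a Lipschitz map $W^\circ$ on $\mathcal B$ such that, for all $m\in\mathcal B$ and all $X$,
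$$\mathcal A(W^\circ(m))=ma^\top,\qquad \langle\mathcal A(W^\circ(m)+X)-ma^\top,X\rangle\ge\alpha\min\{\|X\|^2,\|X\|\}.$$

These conditions concern the stream and place no restriction on the trajectory.

**A sufficient condition for (c).** Let $n=1$, and let $f$ be $C^2$ with positive definite Hessian. Suppose that the minimizers
$$W^\circ(m)=\arg\min_W\{f(W)-\langle m,Wa\rangle\} \tag{4}$$
exist and are bounded over $m\in\mathcal B$. Then $\nabla^2f\succeq\alpha I$ on a ball containing their unit neighborhoods. This makes $W^\circ$ Lipschitz and gives (c) for $\|X\|\le1$. Monotonicity of directional derivatives along rays gives it for $\|X\|>1$.

Extend $W^\circ$ to $\mathbb R^d$ by first projecting onto $\mathcal B$. Let $\varphi$ be the flow of the Lipschitz vector field
$$F(m)=\mu(W^\circ(m))-m,$$
and let $\tau=\inf\{t\ge r:m_t\notin\mathcal B\}$.

**Theorem 3.4 (Closed-Loop Dynamics).** *Under Assumption 3.3 there are $\gamma_0,c,C>0$ with the following property. Let $\gamma\le\gamma_0$ and $r\ge\gamma^{-3}$, and let the warm-up be $K$-regular. With probability at least $1-Ce^{-cr^{1/3}}$, simultaneously for all $r\le s<T\le\min\{2s,\tau\}$:*

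(a) **The weights follow the mean:**
$$\frac1s\sum_{t=s}^{T-1}\min\{1,\|W_t-W^\circ(m_t)\|^2\}\le C\gamma .$$

(b) **The mean follows the flow:**
$$\|m_T-\varphi_{\log(T/s)}(m_s)\|\le C\sqrt\gamma .$$

By (4), centering adds a linear term to the objective. The weights adapt to this term at a fixed rate, while the term itself changes at rate $1/t$. Each doubling of the stream advances the flow by only $\log2$.

**Corollary 3.5 (Zero Mean Key).** *In Theorem 3.4, suppose that $a=0$. Then there is a vector $m_*$, independent of the warm-up, such that with the same probability*
$$\Big\|m_t-m_*-\frac rt(m_r-m_*)\Big\|\le C\sqrt\gamma\qquad\text{for all }t\ge r.$$

This recovers the picture of a warm-up as extra samples that are gradually diluted. The proofs are in Appendix A.2.

### 3.3 From a Nonzero Mean Key to Arbitrary Dynamics

A **softmax stream** has a finite vocabulary with a frozen readout $(w_y,b_y)\in\mathbb R^d\times\mathbb R$. Its i.i.d. edits $e=(h,z,y)$ consist of a key, a residual vector and a label, and
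$$\ell(u;e)=\log\sum_{y'}e^{\langle w_{y'},z+u\rangle+b_{y'}}-\langle w_y,z+u\rangle-b_y .$$
This is cross-entropy editing of a last residual block. The loss is convex in $W$.

**Theorem 3.6 (Universality).** *Let $n=1$ and $d_h\ge d+1$. Fix any key law with $a\ne0$ whose support is bounded and contains the unit sphere. Let $\mathcal B$ be a closed ball, $F_*:\mathcal B\to\mathbb R^d$ a continuous map, and $\epsilon>0$. Then some softmax stream with this key law satisfies Assumption 3.3 on $\mathcal B$ and has*
$$\sup_{m\in\mathcal B}\|F(m)-F_*(m)\|\le\epsilon .$$

**Corollary 3.7 (Permanent Memory and Endless Reversal).** *Fix a key law as in Theorem 3.6. For each statement below and each sufficiently small $\epsilon>0$, there is a softmax stream on which the statement holds with probability at least $1-Ce^{-cr^{1/3}}$. Here the warm-up is $K$-regular for an arbitrary $K$, $\gamma\le\gamma_0(K)$, and $r\ge\gamma^{-3}$.*

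(a) *Given distinct points $p_1,\dots,p_k$, if $\|m_r-p_j\|\le\epsilon$, then $\|m_t-p_j\|\le2\epsilon$ for all $t\ge r$.*

(b) *Let $d\ge2$, and let $\Omega$ be the unit circle in a coordinate plane. If $\operatorname{dist}(m_r,\Omega)\le\epsilon$, then for all $t\ge r$,*
$$\operatorname{dist}(m_t,\Omega)\le2\epsilon,\qquad\|m_{2t}+m_t\|\le4\epsilon .$$

Among these key laws, therefore, forgetting up to $O(\sqrt\gamma)$ holds on every regular stream **if and only if $a=0$**. The starting states in Corollary 3.7 can be reached by warm-ups that change only the labels (Remark A.2).

The effect also reaches the weights. Since $\mathcal A$ is Lipschitz and $a\ne0$, we have $\|W^\circ(m)-W^\circ(m')\|\ge c\|m-m'\|$.

The stream in (b) satisfies the regularity conditions of Ma et al. (2026, Assumption 3.1) and violates their drift assumption. Indeed, summable drift would make $\mu(W_t)$ converge, and then $m_t$ would converge by the martingale strong law. Their diagnostics $\|m_t-m_{t-1}\|$ and $\|\hat\Sigma_t-\hat\Sigma_{t-1}\|$ still decay on this stream, because (1) makes both $O(1/t)$ whenever gradients are bounded. See Appendices A.3 and A.4 for the proofs.

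### 3.4 The Exact Forgetting Exponent under Squared Loss

Let $\ell(u;e)=\frac12\|u-y\|^2$, where $(h,y)$ is i.i.d. and bounded and $\mathbb E[hh^\top]\succ0$. Define
$$P=\mathbb E[H\Phi]\succ0,\qquad \bar h=\mathbb Eh,\qquad \rho=a^\top P^{-1}\bar h .$$
The next theorem needs neither Assumption 3.3 nor a small step size.

**Theorem 3.8 (Power-Law Forgetting).** *Fix any $n$ and $\lambda,\gamma,K,p>0$, and suppose that $\rho<1$. Fix $\theta\in(0,\frac12)$ with $\theta\ne1-\rho$. There are a vector $m_*$, independent of $\gamma$ and of the warm-up, and constants $C,r_0$ with the following property. For every $K$-regular warm-up with $r\ge r_0$, with probability at least $1-Cr^{-p}$,*
$$\Big\|m_t-m_*-\Big(\frac rt\Big)^{1-\rho}(m_r-m_*)\Big\|\le Cr^{-\theta}\Big(\frac rt\Big)^{\min\{\theta,\,1-\rho\}}\qquad\text{for all }t\ge r .$$

If $\rho>\frac12$, we may take $\theta>1-\rho$ and obtain
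$$m_t-m_*=(r/t)^{1-\rho}\big(m_r-m_*+O(r^{-\theta})\big)$$
uniformly in time. For a long mismatched warm-up, the mismatch then dominates sampling noise at every later step.

For $n=1$ and unit keys, $\rho=\bar h^\top\mathbb E[hh^\top]^{-1}\bar h$. If $\operatorname{Cov}(h)\preceq(\nu/d_h)I$, then $\mathbb E[hh^\top]\preceq(\nu/d_h)I+\bar h\bar h^\top$, which gives
$$\frac1{1-\rho}\ge1+\frac{d_h\|\bar h\|^2}{\nu}.$$
Here $\|\bar h\|^2$ is the mean cosine between two independent keys. Halving the leading term requires multiplying the stream length by $2^{1/(1-\rho)}$. At fixed $\nu$ and fixed positive mean cosine, this factor is exponential in $d_h$. Appendix A.5 proves the theorem.

## 4 Opening the Loop: A Rank-One Projection

The running mean affects the equilibrium (4) only through $Wa$. We can cut this feedback by replacing $\Phi_t$ with $\Phi_t\Pi$, where $\Pi=I-aa^\top/\|a\|^2$.

**Proposition 4.1 (Restored Forgetting).** *Let $n=1$ and $a\ne0$, and assume parts (a) and (b) of Assumption 3.3. Suppose that $f$ is $C^2$, has positive definite Hessian, and attains its minimum on $\mathcal W=\{W:Wa=w\}$ for a fixed $w$. Then the projected editor satisfies the conclusion of Corollary 3.5 for all $K$-regular warm-ups with $W_r\in\mathcal W$.*

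If the projection is used from the first step, $w$ is fixed by the pretrained model. The proposition applies to every stream constructed for Theorem 3.6. It treats $a$ as known; this vector depends only on the keys and $\lambda$. The proof is in Appendix A.6.

## 5 Related Work

**Lifelong Model Editing.** Ma et al. (2026) is the closest work. Their convergence results are conditional on decaying drift, whereas we derive the dynamics from the update rule. Gu et al. (2025) motivate LN as online preconditioning. Liu et al. (2026) study a different feedback loop, between weight norms and target norms in locate-and-edit methods.

**Feedback Through Running Averages.** Centering of error signals appears in Schraudolph (1998). Theorem 3.4 follows the ODE and two-time-scale methods (Benaïm, 1996; Borkar, 1997). Self-interacting diffusions also have flows in logarithmic time, which can rotate (Benaïm et al., 2002).

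The exponent $1-\rho$ is a Schur complement, as in linear two-time-scale theory (Konda and Tsitsiklis, 2004). That theory uses prescribed decreasing steps, while Theorem 3.8 allows a data-dependent matrix gain with arbitrary $\gamma$. Its proof borrows the energy method of adaptive filtering (Yousef and Sayed, 2001) and the potentials of Hazan et al. (2007) and Duchi et al. (2011). Theorem 3.1 builds on the observation that slowly growing iterates force small average gradients (Angelopoulos et al., 2025).

**Universal Dynamics.** Smale (1976) and Andrade et al. (2021) realize arbitrary dynamics in competition models and matrix games. Theorem 3.6 obtains them from one convex objective and a prescribed key law. It uses the known approximation of convex functions by log-sum-exp (Calafiore et al., 2020).

## 6 Conclusion

An LN editor need not forget its warm-up, because its weights adapt to its statistics. Forgetting is guaranteed when the mean key vanishes, follows an explicit power law under squared loss with $\rho<1$, and can fail permanently under cross-entropy.

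We ran no experiments, and our probabilistic constants depend on dimension. Theorem 3.6 uses batch size one and a constructed readout, so it does not show that existing language models cycle. Our results concern statistics and weights, and are compatible with the small benchmark effects of warm-up mismatch reported by Ma et al. (2026).

## References

- Andrade, Frongillo and Piliouras (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.
- Angelopoulos, Jordan and Tibshirani (2025). Gradient equilibrium in online learning: theory and applications.
- Benaïm (1996). A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.*
- Benaïm, Ledoux and Raimond (2002). Self-interacting diffusions. *Probab. Theory Related Fields.*
- Borkar (1997). Stochastic approximation with two time scales. *Systems Control Lett.*
- Calafiore, Gaubert and Possieri (2020). Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE TNNLS.*
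- Duchi, Hazan and Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR.*
- Gu et al. (2025). UltraEdit: training-, subject-, and memory-free lifelong editing in language models. arXiv:2505.14679.
- Hazan, Agarwal and Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning.*
- Konda and Tsitsiklis (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*
- Li et al. (2025). Reinforced lifelong editing for language models. *ICML.*
- Liu, Zhu, Miao and Fujisawa (2026). Norm anchors make model edits last. arXiv:2602.02543.
- Ma et al. (2026). More edits, more stable: understanding the lifelong normalization in sequential model editing. arXiv:2605.11836.
- Rockafellar (1970). *Convex Analysis.*
- Schraudolph (1998). Centering neural network gradient factors. In *Neural Networks: Tricks of the Trade.*
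- Smale (1976). On the differential equations of species in competition. *J. Math. Biol.*
- Yousef and Sayed (2001). A unified approach to the steady-state and tracking analyses of adaptive filters. *IEEE Trans. Signal Process.*

## A Theoretical Proofs and Derivations

Write $\mathbb E_{t-1}$ for expectation given the past, and put $A_t=\Psi_t^{1/2}$. The matrix square root is operator monotone, so $A_t\succeq A_{t-1}$.

We use Abel's inequality in the following form. If all partial sums of vectors $y_t$ have norm at most $S$, and $k_t>0$ is monotone, then $\|\sum k_ty_t\|\le2S\max k_t$. For nonincreasing $k_t$, the factor $2$ can be dropped.

### A.1 Proof of Theorem 3.1 and Corollary 3.2

**Lemma A.1.** *Let $r\le s<T\le2s$, and let $\omega_t>0$ be nonincreasing. For any vectors $x_t$,*
$$\Big\|\sum_{t=s+1}^T\omega_tB_t(x_t-x_{t-1})\Big\|\le4\,\omega_{s+1}\operatorname{tr}B_T\max_{s\le t\le T}\|x_t\| .$$

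*Proof.* For $s<j\le T$,
$$\sum_{t=s+1}^jA_t(x_t-x_{t-1})=A_jx_j-A_{s+1}x_s-\sum_{t=s+1}^{j-1}(A_{t+1}-A_t)x_t .$$
Each matrix on the right is positive semidefinite, so its operator norm is at most its trace. The traces telescope, and the sum has norm at most $2\operatorname{tr}A_T\max\|x_t\|$. Apply Abel's inequality with $k_t=\omega_t/\sqrt{N_t}$, and use $N_T\le4N_{s+1}$. ∎

*Proof of Theorem 3.1.* Put $\omega_t=1/(n(t-1))$ and $q_t=\mathbf 1-\Phi_t\beta$. By (2) and (3),
$$m_T-m_s=\sum_{t=s+1}^T\omega_tU_tq_t-\frac1\gamma\sum_{t=s+1}^T\omega_tB_t\Delta_t\beta .$$
Since $\sum U_tU_t^\top\preceq\Psi_T$, the first sum has norm at most
$$\|\Psi_T\|_{\rm op}^{1/2}\Big(\sum\omega_t^2\|q_t\|^2\Big)^{1/2}\le\sqrt{2ns}\,\|B_T\|_{\rm op}\,\frac{\varepsilon}{\sqrt{ns}} .$$
Lemma A.1 with $x_t=(W_t-W_s)\beta$ bounds the second sum. ∎

*Proof of Corollary 3.2.* The choice $\beta=(1+\lambda)\beta_0$ gives $\varepsilon=0$. Hence $\|m_T-m_s\|\le C\gamma^{-1}s^{\theta-1}$ for $s<T\le2s$. Sum over $s=r,2r,4r,\dots$. ∎

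### A.2 Proof of Theorem 3.4 and Corollary 3.5

Constants in this proof do not depend on $\gamma$. Note that $t^{-1/3}\le\gamma$ for $t\ge r$, and that decreasing $\gamma_0$ makes $r$ large. Define
$$X_t=W_t-W^\circ(m_t),\qquad Z_t=\min\{1,\|X_t\|^2\},\qquad L_t=\big(1+\langle X_t,B_tX_t\rangle\big)^{1/2}.$$

**Step 1: A good event.** The vector $m_t$ is an average of $m_r$ and of gradients, so $\|m_t\|\le K$. Hence $D_t$ and $\hat\Sigma_t$ are bounded, and $\|\hat\Sigma_t-\hat\Sigma_{t-1}\|\le C/t$. The matrices $\Phi_t$ are also bounded.

Let $\sigma$ be the first $t\ge r$ at which $\hat\Sigma_t\succeq I/(4K)$ fails. The following three sequences are bounded martingale differences:
$$D_tD_t^\top-\mathbb E_{t-1}[D_tD_t^\top],\qquad \frac{V_t\mathbf 1}n-\mu(W_{t-1}),$$
$$\xi_t=1_{\{t\le\sigma\}}\frac{\langle X_{t-1},D_t\Phi_t-\mathbb E_{t-1}[D_t\Phi_t]\rangle}{L_{t-1}} .$$
Apply Azuma's inequality entrywise and take a union bound over $T$. With probability at least $1-Ce^{-cr^{1/3}}$, each of the three sums over $(r,T]$ has norm at most $T^{2/3}$ for every $T$. We work on this event.

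Assumption 3.3(b) gives $\mathbb E_{t-1}[D_tD_t^\top]\succeq nI/K$. By (3),
$$\Psi_t\succeq\Big(\frac{nt}{2K}-\frac{t^{2/3}}2\Big)I\succeq\frac{nt}{4K}I .$$
So $\sigma=\infty$ and $cI\preceq B_t\preceq CI$. The square root is Lipschitz on this range, so $\|B_t-B_{t-1}\|\le C/t$.

**Step 2: A drift inequality.** Let $\delta_t=X_t-X_{t-1}=\Delta_t+O(1/t)$. Then $\|\delta_t\|\le C\gamma$ and $B_t\delta_t=-\gamma D_t\Phi_t+O(1/t)$. Therefore
$$\begin{aligned}L_t^2-L_{t-1}^2&=\langle X_{t-1},(B_t-B_{t-1})X_{t-1}\rangle+2\langle X_{t-1},B_t\delta_t\rangle+\langle\delta_t,B_t\delta_t\rangle\\&\le-2\gamma\langle X_{t-1},D_t\Phi_t\rangle+C\gamma^2+CL_{t-1}^2/t .\end{aligned}$$
We have $L_t-L_{t-1}\le(L_t^2-L_{t-1}^2)/(2L_{t-1})$ and $\mathbb E_{t-1}[D_t\Phi_t]=\mathcal A(W_{t-1})-m_{t-1}a^\top$. For $t\le\tau$, Assumption 3.3(c) now gives
$$L_t-L_{t-1}\le-c\gamma Z_{t-1}-\gamma\xi_t+C\gamma^2+CL_{t-1}/t. \tag{5}$$

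**Step 3: Proof of (a).** We show by induction that $L_T\le3\gamma T^{2/3}$ for $r\le T\le\tau$. Choose a constant $C_1\ge L_r$ such that $L_t>C_1$ implies $Z_t=1$. Since $\gamma T^{2/3}\ge1/\gamma\ge C_1+1$, the claim holds whenever $L_T\le C_1$.

Otherwise, let $s<T$ be the last index with $L_s\le C_1$. The induction hypothesis gives $L_{t-1}/t\le3\gamma^2$ for $t\le T$. For small $\gamma$, the terms of (5) other than $-\gamma\xi_t$ add up to at most $1$ when $t=s+1$, and to at most $0$ when $s+2\le t\le T$. Thus
$$L_T\le C_1+1+2\gamma T^{2/3}\le3\gamma T^{2/3}.$$

Now sum (5) over any $(s,T]$ with $T\le\min\{2s,\tau\}$. This gives
$$c\gamma\sum_{t=s}^{T-1}Z_t\le C\gamma s^{2/3}+C\gamma^2s\le C\gamma^2s,$$
which is (a).

**Step 4: Proof of (b).** By (1),
$$t(m_t-m_{t-1})=F(m_{t-1})+\big[\mu(W_{t-1})-\mu(W^\circ(m_{t-1}))\big]+\big[V_t\mathbf 1/n-\mu(W_{t-1})\big].$$
Divide by $t$ and sum over $(s,T]$. The first bracket has norm at most $C\sqrt{Z_{t-1}}$, so it contributes at most $C\sqrt\gamma$ by (a) and Cauchy–Schwarz. The second contributes at most $Cs^{-1/3}\le C\gamma$ by Abel's inequality.

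The points $\bar m_t=\varphi_{\log(t/s)}(m_s)$ satisfy $\bar m_t-\bar m_{t-1}=F(\bar m_{t-1})/t+O(t^{-2})$. Hence
$$\|m_T-\bar m_T\|\le C\sqrt\gamma+C\sum_{t=s+1}^T\frac{\|m_{t-1}-\bar m_{t-1}\|}t .$$
Since $\sum_{t=s+1}^T1/t\le\log2$, the discrete Gronwall inequality gives (b). ∎

*Proof of Corollary 3.5.* If $a=0$, part (c) says that $W^\circ(m)$ is the unique zero of $\mathcal A$. So $W^\circ$ is constant, and we may take $\mathcal B=\{\|m\|\le K\}$, which makes $\tau=\infty$. With $m_*=\mu(W^\circ)$, the flow is
$$\varphi_{\log(T/s)}(m)=m_*+(s/T)(m-m_*).$$
Apply (b) for $s=r,2r,4r,\dots$. Earlier errors halve with each doubling, so they form a geometric series. ∎

### A.3 Proof of Theorem 3.6

The field $F$ is determined by the pair $(f,\mu)$. We first build an ideal pair from opposite keys, whose nonlinear terms cancel in $f$ and add in $\mu$. We then approximate this pair by softmax streams.

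**Step 1: Decomposing the field.** By the Weierstrass theorem, we may assume that $G(m)=m+F_*(m)$ is polynomial. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

For $i\le d$, choose $\psi_i\in C_c^\infty(\mathbb R^d)$ with $\partial_i\psi_i=G_i$ on $\mathcal B$, and set $Q_i=I+\mathbf e_i\mathbf e_i^\top$. Set $\psi_{d+1}=-\sum_{i\le d}\psi_i$, and $\psi_i=0$ for $i>d+1$. Set $Q_i=I$ for $i>d$. Then
$$\sum_{i=1}^{d_h}Q_i\nabla\psi_i=\sum_{i=1}^d\mathbf e_i\,\partial_i\psi_i=G\quad\text{on }\mathcal B. \tag{6}$$

**Step 2: An ideal pair.** Let $o_1,\dots,o_{d_h}$ be the unit vertices of a centered regular simplex in $a^\perp$. For $\delta\in(0,1)$, the unit vectors
$$k_i=\sqrt{1-\delta^2}\,o_i+\delta a/\|a\|$$
form a basis. They satisfy $(1+\lambda)a=\kappa\sum_ik_i$, where $\kappa=(1+\lambda)\|a\|/(d_h\delta)$. Define
$$f_i^\pm(u)=\tfrac14u^\top Q_iu\pm\tfrac\kappa2\,\psi_i(\pm Q_iu/\kappa).$$
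The Hessians are $\frac12Q_i+O(1/\kappa)$, uniformly in $u$. Because $a\ne0$, we can fix $\delta$ so small that all these functions are convex. Put
$$f_*(W)=\frac1{1+\lambda}\sum_{i,\pm}f_i^\pm(\pm Wk_i)=\frac1{2(1+\lambda)}\sum_i(Wk_i)^\top Q_iWk_i,$$
$$\mu_*(W)=\sum_{i,\pm}(\nabla f_i^\pm)(\pm Wk_i)=\sum_iQ_i\nabla\psi_i(Q_iWk_i/\kappa).$$
The function $f_*$ is a strongly convex quadratic. The minimizer $W_*(m)$ of $f_*(W)-\langle m,Wa\rangle$ satisfies $Q_iW_*(m)k_i=\kappa m$ for every $i$. By (6),
$$\mu_*(W_*(m))=G(m)\quad\text{on }\mathcal B. \tag{7}$$

**Step 3: The prescribed key law.** Take small disjoint balls $O_i^\pm$ centered at $\pm k_i$. Each has positive probability. Give a key in $O_i^\pm$ the loss $f_i^\pm/\mathbb P(h\in O_i^\pm)$, and give all other keys the zero loss. The resulting pair is
$$f(W)=\sum_{i,\pm}\mathbb E\Big[\frac{f_i^\pm(Wh)}{\|h\|^2+\lambda}\,\Big|\,h\in O_i^\pm\Big],\qquad \mu(W)=\sum_{i,\pm}\mathbb E\big[\nabla f_i^\pm(Wh)\mid h\in O_i^\pm\big].$$
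As the balls shrink, it converges locally uniformly to $(f_*,\mu_*)$.

**Step 4: One shared readout.** Fix the balls, and call the resulting smooth convex losses $\ell_0,\dots,\ell_{2d_h}$. Given $R,\eta>0$, choose maxima $\hat\ell_j$ of finitely many affine functions with $|\hat\ell_j-\ell_j|\le\eta$ on $\{\|u\|\le R\}$.

For points $z_j\in\mathbb R^d$, define
$$\Lambda(x)=\max_j\big\{\hat\ell_j(x-z_j)+\langle z_j,x\rangle-\tfrac12\|z_j\|^2\big\}.$$
The $j$-th term equals $\hat\ell_j(x-z_j)-\frac12\|x-z_j\|^2+\frac12\|x\|^2$, and $\hat\ell_j$ grows at most linearly. So if the $z_j$ are far enough apart,
$$\Lambda(z_j+u)=\hat\ell_j(u)+\langle z_j,u\rangle+\tfrac12\|z_j\|^2\qquad(\|u\|\le R). \tag{8}$$

The vocabulary has three parts:

- one token for each affine piece $\langle w_y,x\rangle+b_y$ of $\Lambda$;
- label tokens $y_j$ with $w_{y_j}=z_j$;
- $d+1$ tokens whose vectors $w_y$ are the vertices of a nondegenerate simplex.

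Give the last two groups biases so negative that their logits lie strictly below $\Lambda$ on the balls in (8).

A key with loss $\ell_j$ receives the residual $z_j$. Its label is $y_j$ with probability $1-\eta'$ and uniform otherwise, where $\eta'>0$. For now, use inverse temperature $\Theta$:
$$\ell^\Theta(u;e)=\Theta^{-1}\log\sum_{y'}e^{\Theta(\langle w_{y'},z+u\rangle+b_{y'})}-\langle w_y,z+u\rangle-b_y .$$
Take $\Theta$ large and $\eta'$ small. By (8), the label-averaged loss is then within $2\eta$ of $\ell_j$ on $\{\|u\|\le R\}$, up to an additive constant.

If differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable function, their gradients converge locally uniformly (Rockafellar, 1970, Theorem 25.7). Let $R\to\infty$ and $\eta\to0$, and take a diagonal sequence with Step 3. We obtain streams for which $f\to f_*$ up to constants and $\mu\to\mu_*$, both locally uniformly.

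**Step 5: Passing to the limit.** Fix $\zeta>0$. On the sphere of radius $\zeta$ about $W_*(m)$, the function $f_*(W)-\langle m,Wa\rangle$ exceeds its minimum by at least $c\zeta^2$. Far along the sequence, for all $m\in\mathcal B$, the convex function $f(W)-\langle m,Wa\rangle$ is therefore larger on that sphere than at its center. It has a minimizer inside the sphere.

This minimizer is unique. Indeed, the softmax probabilities are positive, the $w_y$ affinely span $\mathbb R^d$, and the keys span $\mathbb R^{d_h}$, so $\nabla^2f\succ0$ everywhere. Hence $W^\circ\to W_*$ uniformly on $\mathcal B$, and (7) gives $F\to F_*$ uniformly.

Finally, $\Theta\,\ell^\Theta(u/\Theta;e)$ is an ordinary softmax loss with residual $\Theta z$ and biases $\Theta b_y$. This rescaling multiplies $W^\circ$ by $\Theta$ and leaves $F$ unchanged. Assumption 3.3(a) holds because the vocabulary is finite. Part (b) follows from the uniform label noise, and part (c) from the sufficient condition in Section 3.2. ∎

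**Remark A.2 (Attainable warm-ups).** Let $\mathcal C$ be the unit neighborhood of the convex hull of the vectors $w_y$ in the first two token groups. Choose the simplex so that its interior contains $\mathcal C-\mathcal B$. For large $\Theta$, the expected softmax average $\bar w$ of the $w_y$ at $W=0$ lies in $\mathcal C$.

Given $m\in\mathcal B$, keep the keys and residuals, and draw labels independently from the simplex tokens with $\mathbb Ew_y=\bar w-m$. The gradients have mean $m$ and positive definite covariance. By the law of large numbers, a long statistics-only warm-up at $W=0$ is $K$-regular for a fixed $K$ and ends with $m_r$ near $m$.

### A.4 Proof of Corollary 3.7

Choose a smooth compactly supported $F_*$ as follows. For (a), let $F_*(m)=p_j-m$ near each $p_j$, and put $\Omega=\{p_j\}$ for the relevant $j$. For (b), use cylindrical coordinates near $\Omega$ and set
$$\dot\varrho=1-\varrho,\qquad\dot\vartheta=\pi/\log2,\qquad\dot m_\perp=-m_\perp .$$
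For small $\epsilon$, the flow $\varphi^*_u$ multiplies the distance to $\Omega$ by $e^{-u}$ throughout the $3\epsilon$-neighborhood of $\Omega$. Let $\mathcal B$ contain all these neighborhoods.

By Theorem 3.6 and Gronwall's inequality, some stream satisfies $\|\varphi_u(m)-\varphi^*_u(m)\|\le\epsilon/4$ whenever $0\le u\le\log2$ and $\operatorname{dist}(m,\Omega)\le2\epsilon$. Enlarge $K$ if necessary. Take $\gamma_0$ so that the error in Theorem 3.4(b) is also at most $\epsilon/4$.

Suppose that $s<\tau$ and $\operatorname{dist}(m_s,\Omega)\le\epsilon$. Then
$$\operatorname{dist}(m_T,\Omega)\le\epsilon s/T+\epsilon/2\qquad\text{for }s<T\le\min\{2s,\tau\}.$$
Hence $\tau>2s$ and $\operatorname{dist}(m_{2s},\Omega)\le\epsilon$. Induction over $s=2^ir$ gives $\tau=\infty$ and the distance bounds.

For (b), let $p\in\Omega$ be nearest to $m_t$. The point $\varphi^*_{\log2}(m_t)$ lies within $\epsilon$ of $-p$, so $\|m_{2t}+m_t\|\le\epsilon/2+\epsilon+2\epsilon\le4\epsilon$. ∎

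### A.5 Proof of Theorem 3.8

Constants may now depend on $\gamma$, $\theta$ and $p$. Let $Y_t$ hold the targets, and set
$$\eta=1-\rho,\qquad\beta=P^{-1}\bar h,\qquad q_t=\mathbf 1/n-\Phi_t\beta,\qquad m_*=-\mathbb E[Y_tq_t]/\eta,\qquad x_t=m_t-m_* .$$

**Step 1: Eliminating the weights.** We have $\mathbb E[H_tq_t]=\bar h-P\beta=0$ and $\mathbb E[\mathbf 1^\top q_t]=\eta$. Since $D_t=W_{t-1}H_t-Y_t-m_{t-1}\mathbf 1^\top$, it follows that
$$\mathbb E_{t-1}[D_tq_t]=-\eta x_{t-1},$$
whatever the weights are. So $\xi_t=D_tq_t+\eta x_{t-1}$ is a martingale difference. Using $D_t=U_t+D_tJ/t$ in (1), we obtain
$$x_t=\Big(1-\frac\eta t\Big)x_{t-1}+\frac{\zeta_t}t,\qquad\zeta_t=\xi_t-\frac1\gamma B_t\Delta_t\beta+\frac1tD_tJ\Phi_t\beta. \tag{9}$$

**Step 2: The whitened gradients.** Let $\tilde V_t=B_t^{-1}U_t$. The eigenvalues of $\Psi_t^{-1}\Psi_{t-1}$ lie in $(0,1]$. By (3) and $1-x\le-\log x$,
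$$\|\tilde V_t\|^2\le N_t\operatorname{tr}\big(I-\Psi_t^{-1}\Psi_{t-1}\big)\le nt\min\Big\{d,\ \log\frac{\det\Psi_t}{\det\Psi_{t-1}}\Big\}.$$
The bound by $ntd$ gives $\|W_t\|\le Ct^{3/2}$. Consequently $\|m_t\|+\|D_t\|\le Ct^{3/2}$ and $\operatorname{tr}\Psi_t\le Ct^4$. Telescoping the logarithms now gives
$$\sum_{t=r+1}^T\|\tilde V_t\|^2\le CT\log T. \tag{10}$$

**Step 3: An energy bound for every step size.** In this proof, let $\tau$ be the first $t>r$ with $\|x_t\|>\|x_r\|+1$. For $t\le\tau$, the matrix $R_t=Y_t+m_{t-1}\mathbf 1^\top$ is bounded, and $W_{t-1}H_t=D_t+R_t$. With $M_t=(H_t^\top H_t+\lambda I)^{-1}$,
$$\langle W_{t-1},\Delta_t\rangle=-\gamma\operatorname{tr}\big(B_t^{-1}D_t(I-J/t)M_tD_t^\top\big)-\gamma\operatorname{tr}\big(\tilde V_tM_tR_t^\top\big).$$
We have $cI\preceq M_t\preceq I/\lambda$. For $r_0$ large, the symmetric part of $(I-J/t)M_t$ is therefore at least $cI$. Since $D_t^\top B_t^{-1}D_t\succeq0$, the first trace is at least $c\operatorname{tr}(B_t^{-1}D_tD_t^\top)$.

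By (3) and $A_t^{-1}\preceq A_{t-1}^{-1}$,
$$\operatorname{tr}(B_t^{-1}D_tD_t^\top)\ge\sqrt{N_t}\,\operatorname{tr}\big(A_t-A_{t-1}A_t^{-1}A_{t-1}\big)\ge\sqrt{N_t}\,(\operatorname{tr}A_t-\operatorname{tr}A_{t-1}).$$
Hence
$$\|W_t\|^2-\|W_{t-1}\|^2\le-c\sqrt t\,(\operatorname{tr}A_t-\operatorname{tr}A_{t-1})+C(1+\|\tilde V_t\|^2).$$
Summing and using (10), we find for $T\le\tau$ that
$$\|W_T\|^2+c\sum_{t=r+1}^T\sqrt t\,(\operatorname{tr}A_t-\operatorname{tr}A_{t-1})\le CT\log T .$$

All summands are nonnegative. Applying this bound at time $\lfloor T/2^j\rfloor$ shows that the steps $t>r$ in $(T/2^{j+1},T/2^j]$ increase $\operatorname{tr}A_t$ by at most $C\sqrt{T/2^j}\log T$. Since $\operatorname{tr}A_r\le C\sqrt r$, we get $\operatorname{tr}A_T\le C\sqrt T\log T$. Thus, on every sample path and for all $T\le\tau$,
$$\|W_T\|\le C\sqrt{T\log T},\qquad\operatorname{tr}B_T\le C\log T,\qquad\sum_{t=r+1}^T\|D_t\|^2\le2\operatorname{tr}\Psi_T\le CT\log^2T. \tag{11}$$

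**Step 4: The perturbation.** Let $S_T=\sum_{t=r+1}^{\min\{T,\tau\}}\xi_t$. By (11), the squared norms of its increments sum to at most $CT\log^2T$ on every path. Burkholder's inequality therefore gives $\mathbb E\|S_T\|^k\le C_k(T\log^2T)^{k/2}$ for each $k\ge2$.

Take $k$ large, and apply Markov's inequality with a union bound. With probability at least $1-Cr^{-p}$, we have $\|S_T\|\le T^{1-\theta}$ for all $T\ge r$. We work on this event.

Let $r\le s<T\le\min\{2s,\tau\}$. By Lemma A.1 and (11), the middle term of $\zeta_t$ sums over $(s,T]$ to $O(\sqrt s\log^{3/2}s)$. By Cauchy–Schwarz and (11), the last term sums to $O(\log s)$. Since $\theta<\frac12$,
$$\Big\|\sum_{t=s+1}^T\zeta_t\Big\|\le Cs^{1-\theta}. \tag{12}$$

**Step 5: Solving the recursion.** Take $r_0>2\eta$, and put
$$\pi_t=\prod_{j=r+1}^t(1-\eta/j)=(r/t)^\eta\,(1+O(1/r)).$$
By (9),
$$x_T=\pi_Tx_r+\pi_T\sum_{t=r+1}^T\frac{\zeta_t}{t\pi_t}.$$
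The weights $1/(t\pi_t)$ are monotone, because their successive ratio is $(t-1)/(t-\eta)$. By Abel's inequality and (12), the block starting at $s=2^jr$ contributes at most $Cr^{-\eta}s^{\eta-\theta}$ to the sum.

The blocks add up to at most $Cr^{-\theta}$ if $\theta>\eta$, and to at most $Cr^{-\eta}T^{\eta-\theta}$ if $\theta<\eta$. In both cases,
$$\|x_T-(r/T)^\eta x_r\|\le Cr^{-\theta}(r/T)^{\min\{\theta,\eta\}}\qquad\text{for }r\le T\le\tau .$$
For $r_0$ large this gives $\|x_T\|<\|x_r\|+1$, which is impossible at $T=\tau$. Hence $\tau=\infty$. ∎

### A.6 Proof of Proposition 4.1

Since $\Pi a=0$, the iterates stay in $\mathcal W$, and $\mathbb E_{t-1}[D_t\Phi_t\Pi]=\nabla f(W_{t-1})\Pi$.

Let $W^\circ$ minimize $f$ on $\mathcal W$. For $W\in\mathcal W$, the matrix $X=W-W^\circ$ satisfies $X\Pi=X$ and $\langle\nabla f(W^\circ),X\rangle=0$. As in Section 3.2,
$$\langle\nabla f(W)\Pi,X\rangle=\langle\nabla f(W)-\nabla f(W^\circ),X\rangle\ge\alpha\min\{\|X\|^2,\|X\|\}.$$
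This inequality and the boundedness of $\Phi_t\Pi$ are all that Appendix A.2 uses about the projection factors. That proof therefore applies with the constant map $W^\circ$ and $m_*=\mu(W^\circ)$.

For the streams of Theorem 3.6, fix $m\in\mathcal B$. The function $f(W)-\langle m,Wa\rangle$ is strictly convex and has a minimizer, so it is coercive. Its linear term is constant on $\mathcal W$, and so $f$ attains its minimum there. ∎
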